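# Effective Exposure of Rare Episodes in Switching Marked Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the evidence left by rare, hidden coordination episodes accumulates in proportion to their total duration. For birth-time gated Hawkes processes, in general it does not. Fix the network and the mean episode length, and let the active fraction $\pi_1$ tend to zero. For every stable network we identify the largest exponent $\gamma\in[1,2]$ such that coordination is undetectable at all horizons $T=\pi_1^{-\kappa}$ with $\kappa<\gamma$. The nominal exposure $\pi_1T$ has the right exponent, $\gamma=1$, exactly when some active link is absent from the routine network and points to a receiver without routine self-excitation.

For long episodes in any network, and for episodes of any length that amplify routine input, $\gamma$ is a sharp threshold determined by the Rényi divergence rate between the regimes. If brief episodes raise the branching ratio of one stream from $\alpha_0$ to $\alpha$, then
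$$\gamma=\min\Big\{2,\ \frac{I(\alpha_0)}{I(\alpha_0)-I(\alpha)}\Big\},\qquad I(x)=x-1-\log x .$$
In these sharp cases, when $\gamma<2$, an estimator that is given no model parameter recovers the entire active network at every $\kappa>\gamma$. No posterior-accuracy assumption is used.

## 1 Introduction

Collusive trading, transient neural assemblies and coordinated intrusions occupy a small part of a long event record. One episode is usually too short to recognize, so a switching model shares one active network across all episodes and pools their evidence. This suggests that a monitoring period can be planned by counting episodes: if they are ten times rarer, observe ten times longer.

Anonymous (n.d.) formalize this idea for a marked Hawkes process in which each event carries the regime of its birth. Their support-recovery theorem is stated in terms of the active exposure $\pi_1T$, or equivalently the number of active-born events. It is conditional on oracle regularity and on an accurate regime posterior. The intended setting is $\pi_1\ll1$, however, and there an episode must be told apart from the many bursts that routine excitation produces by chance. When episodes are rare and unlabeled, is $\pi_1T$ still the effective sample size?

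The answer depends on the routine network, and the correct power of $\pi_1$ can be any number between one and two. Our contributions are:

1. We characterize the detection exponent of every stable network by the integrability of a single episode's likelihood ratio (Theorem 1).
2. We give a necessary and sufficient graph condition for the exponent to equal one (Theorem 2).
3. We determine the exponent for amplifying episodes. It stops depending on episode length once episodes are brief, and for one stream it then has a closed form (Theorem 3).
4. We construct an estimator that finds intervals which are active with probability tending to one and recovers the active network from them. It attains the subquadratic thresholds computed here (Theorem 4).

## 2 Related Work

Markov-modulated Hawkes processes were developed by Wang et al. (2012) and Wu et al. (2022). Our model and question come from Anonymous (n.d.), who give no lower bound on the horizon. Linkerhägner et al. (2026) determine how the observation time for a static sparse network grows with its dimension, and Mossel & Sridhar (2026) recover dependency graphs of nonstationary processes in polylogarithmic time. Sornette (2026) studies one transient episode, with the branching ratio indexed by parent time, and finds in simulations that power is governed by offspring exposure. These works do not determine the cost of a vanishing episode rate.

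The closest mathematical precedents concern independent observations. In sparse mixture detection, the boundary is set by the tail of a likelihood ratio (Donoho & Jin, 2004; Cai & Wu, 2014). We borrow the truncation $\min(x,x^2)$ from that literature. For hidden switching signals in independent noise, the testing error exponent is a Lyapunov exponent (Bajović et al., 2017). Fractional powers fixed by a moment equation are known for Lyapunov exponents of random $2\times2$ matrices (Derrida & Hilhorst, 1983; Genovese et al., 2017), and our condition $\Lambda(p)\le p\eta$ below is the analogue of that equation. Self-excitation adds a second mechanism: a cascade can place unbounded evidence inside an episode of bounded length. This produces the graph criterion and the closed form.

We use the cluster representation of Hawkes & Oakes (1974) and regeneration between clusters as in Costa et al. (2020). The function $I$ is the classical tail rate of the cluster size (see Bordenave & Torrisi, 2007). Using the past and future to learn about a hidden present is familiar from hidden Markov identifiability (Allman et al., 2009). Our estimator applies that idea to rare events.

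## 3 Switching Marked Point Processes with Rare Episodes

**Birth-time gated process.** We treat each actor–mark pair as one of $D$ event types. For a regime path $z:[0,\infty)\to\{0,1\}$, the process starts empty and has intensity
$$\lambda_i^z(t)=\nu_i+\sum_j\int_{[0,t)}\big[\phi^0_{ij}(t-s)+z(s)\phi^1_{ij}(t-s)\big]\,dN_j(s),\qquad \phi^r_{ij}(u)=B^r_{ij}\beta_re^{-\beta_ru}.$$
The nonnegative matrices $B^0$ and $B^1$ are the routine and active blocks. A pair $j\to i$ is an *active link* if $B^1_{ij}>0$. We impose no factorization, so the gated low-rank blocks of Anonymous (n.d.) are included. The support of $B^1$ determines the senders and receivers.

**Assumption 1.** *All $\nu_i$ and both decay rates are positive, $B^1\ne0$, and $B=B^0+B^1$ has spectral radius less than one.*

Write $P_z$ for the law given $z$ and $\mathcal F_t$ for the observed history. The constant paths give the routine law $P_0$ and the always-active law $P_1$.

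**Rare-episode limit.** The hidden path $Z$ is an exogenous Markov chain with activation rate $\varepsilon$ and deactivation rate $\eta$, so that $\pi_1=\varepsilon/(\varepsilon+\eta)$. The resulting law is $\mathbb P_\varepsilon$. We take $Z(0)=0$, since a stationary start changes the law by at most $\pi_1$ in total variation. Throughout,
$$\varepsilon\to0,\qquad T=\varepsilon^{-\kappa},$$
with $\kappa>0$ and all other parameters fixed. The nominal exposure diverges exactly when $\kappa>1$. *Detection* means testing $P_0$ against $\mathbb P_\varepsilon$ on $\mathcal F_T$ with both errors tending to zero.

**Three moment indices.** Let $L^z_t$ be the density of $P_z$ with respect to $P_0$ on $\mathcal F_t$, and put $M_p^z(t)=E_0(L_t^z)^p$. An interval in the superscript stands for its indicator. The likelihood ratio of one episode placed at random in $[0,w]$ is
$$\bar L_w=\frac1w\int_0^w\!\!\int_0^\infty\eta e^{-\eta\ell}L_w^{[a,a+\ell]}\,d\ell\,da .$$
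Let $\Lambda(p)=\limsup_{t\to\infty}t^{-1}\log M^1_p(t)$. This is $p-1$ times the Rényi divergence rate of $P_1$ from $P_0$. Define
$$\begin{aligned}
p_*&=\sup\{p\ge1:\ \log E_0\bar L_w^p=o(w)\text{ as }w\to\infty\},\\
p_R&=\sup\{p\ge1:\ \Lambda(p)\le p\eta\},\\
p_F&=\sup\{p\ge1:\ \text{for some }C,\ M_p^{[a,a+\ell]}(t)\le e^{C(1+\ell)}\text{ for all }a,\ell,t\}.
\end{aligned}$$
Each set is an interval containing $1$, because $L^p$ norms increase with $p$. The index $p_R$ involves only $\eta$ and two ordinary Hawkes processes. The index $p_F$ is auxiliary.

## 4 Detection and Recovery

Assumption 1 is in force throughout.

**Theorem 1 (Exposure exponent).** *Let $\gamma=\min(2,p_*)$.*

*(a) If $\kappa<\gamma$, the Kullback–Leibler divergence of $\mathbb P_\varepsilon$ from $P_0$ on $\mathcal F_T$ tends to zero. Hence no test is asymptotically better than guessing, even with all parameters known.*

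*(b) If $\kappa>\gamma$, detection is possible along some sequence $\varepsilon\to0$.*

*(c) The indices satisfy $\min(p_R,p_F)\le p_*\le p_R$.*

The proof is in Appendix A.2. It also shows that, at an active time, the exact filter gives the active state mean probability at most $\pi_1^{\gamma-1-o(1)}$. This factor discounts the nominal exposure.

Call an active link $j\to i$ *masked* if $B^0_{ij}>0$ or $B^0_{ii}>0$. Routine excitation can then imitate the link, either directly or through a burst of the receiver.

**Theorem 2 (When nominal exposure is correct).**

*(a) If some active link is unmasked, then $\gamma=p_R=1$.*

*(b) If every active link is masked, then $\gamma>1$. Moreover, $\gamma=p_R<2$ for all sufficiently small $\eta$, and $\gamma\to1$ as $\eta\to0$.*

The proof is in Appendix A.3. The criterion does not involve the decay rates, so separating $\beta_0$ from $\beta_1$ does not restore the nominal law.

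Call the episodes *amplifying* if $\beta_0=\beta_1$ and $B_{ij}=r_iB^0_{ij}$ with $r_i\ge1$. In this case define
$$F_j(p,v)=\sum_iB^0_{ij}\big(r_i^pe^{v_i}-pr_i+p-1\big).$$
Say that $(p,v)\in[1,\infty)\times[0,\infty)^D$ is *feasible* if $F(p,v)\le v$ coordinatewise. Let $p_\infty$ be the supremum of $p$ over feasible pairs. It is the value of a finite-dimensional convex program.

**Theorem 3 (Amplifying episodes).** *Suppose the episodes are amplifying.*

*(a) For every $\eta$, we have $p_*=p_R\le p_\infty$.*

*(b) If $(p,v)$ is feasible and $\sum_j\nu_j(e^{v_j}-1)\le p\eta$, then $p_R\ge p$. If $B^0$ has no zero row, then $\gamma=\min(2,p_\infty)$ for all sufficiently large $\eta$.*

*(c) Let $D=1$, $B^0=\alpha_0$ and $B=\alpha$, with $0<\alpha_0<\alpha<1$. If $\eta\ge(e-1)\nu$, then*
$$\gamma=\min\Big\{2,\ \frac{I(\alpha_0)}{I(\alpha_0)-I(\alpha)}\Big\}.\tag{1}$$

The proof is in Appendix A.4.

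**Remark 1 (Reading the formula).** Heuristically, the largest routine cascade in the record has size $\log T/I(\alpha_0)$, and the largest active cascade has size $\log(\pi_1T)/I(\alpha)$. The ratio in (1) is the horizon exponent at which the second overtakes the first. Large cascades can be compressed into short times, which explains the absence of $\eta$, $\nu$ and the decay rate.

**Theorem 4 (Attaining the exponent).** *The following hold in the full limit $\varepsilon\to0$.*

*(a) If $p_R<2$ and $\kappa>p_R$, Algorithm 1 estimates $B^1$ and $\beta_1$ consistently and returns the exact support of $B^1$ with probability tending to one. Under $P_0$ it returns zero with probability tending to one.*

*(b) If $\kappa>p_R$, detection is achieved by a test that rejects when a single window of length $O(\log T)$ shows a prescribed pattern.*

*(c) If $\kappa>2$, detection is achieved by an average event count. If the routine parameters are known, the support of $B^1$ can also be recovered.*

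The proof is in Appendix A.5. Whenever $p_*=p_R$, Theorems 1(a) and 4 make $\gamma$ a sharp threshold for detection and for support recovery, with the empty network allowed as an answer. Table 1 lists the cases in which we prove this equality.

**Table 1:** Networks with a sharp exposure threshold.

| Network | Episodes | Exponent $\gamma$ | Source |
|---|---|---|---|
| Some active link unmasked | Any length | $1$ | Theorem 2(a) |
| All active links masked | Long | $p_R\in(1,2)$ | Theorem 2(b) |
| Amplifying | Any length | $\min(2,p_R)$ | Theorem 3(a) |
| One amplifying stream | Brief | Formula (1) | Theorem 3(c) |

**Remark 2 (What pooling gains).** In these cases the best detection exponent is attained either by a time average or by one exceptional window. Joint inference over all episodes cannot improve on the better of these two exponents.

## 5 Estimator

A typical episode cannot be recognized, but an exceptional one can. The estimator looks for two unusual patterns, one on each side of a short *probe* interval. If they occur together far more often than independence predicts, one episode almost always spans both. The probe is then a labeled sample of the active regime. Silent gaps prevent the patterns from interacting with the probe.

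**Blocks and motifs.** Put $H=\log^3T$ and $q=\sqrt{\log T}$. Cut the record into $K=\lfloor T/H\rfloor$ blocks of length $H$. In each block the probe is $(\tau,\tau+3]$, where $\tau=H/2$ is measured from the start of the block.

A *motif* $W$ consists of an integer length $m$, a dyadic grid on $(0,m]$, and a finite list of allowed arrays of counts by bin and type. There are countably many motifs, and we fix an enumeration. A *run* $W^k$ is a sequence of $k$ consecutive intervals that all match $W$. The *candidates* are the pairs $(W,k)$ with $W$ among the first $\log T$ motifs and $1\le km\le\log^2T$. Each candidate defines two events:

- $\mathsf A^-$: the probe is immediately preceded by a silence of length $q$, a run $W^k$, and another silence of length $q$.
- $\mathsf A^+$: the probe is immediately followed by a silence of length $q$ and a run $W^k$.

**Certificate.** Let $\mathsf A=\mathsf A^-\cap\mathsf A^+$, and let $\widehat P$ denote frequency over blocks. A candidate is *certified* if
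$$K\widehat P(\mathsf A)\ge\log T\qquad\text{and}\qquad\widehat P(\mathsf A)\ge e^{q^{3/2}}\widehat P(\mathsf A^-)\widehat P(\mathsf A^+).$$

**Probe ratios.** For a collection of blocks, let $f_\varnothing$ be the frequency of empty probes. Let $f_j$ be the frequency of probes whose only event has type $j$ and lies in $(\tau,\tau+1]$. For $d=1,2$, let $f_{ij}(d)$ be the frequency of probes with exactly two events, one of type $j$ in $(\tau,\tau+1]$ and one of type $i$ in $(\tau+d,\tau+d+1]$. Put
$$\chi_{ij}(d)=\frac{f_{ij}(d)f_\varnothing}{f_if_j}.$$

**Algorithm 1** Recovery from certified probes

1. Take the first certified candidate. If there is none, return $\widehat B^1=0$.
2. Compute the ratios $\chi^1$ from the blocks in which $\mathsf A$ occurs. Compute $\chi^0$ from all blocks that are silent for time $q$ on both sides of the probe.
3. Estimate $\nu$ from the blocks silent on $(\tau-q,\tau]$. Match the frequency of empty probes to $e^{-3\sum_l\nu_l}$, and the type frequencies of the first probe event to $\nu_i/\sum_l\nu_l$.
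4. Set $\Delta_{ij}(d)=\widehat\nu_i\big(\chi^1_{ij}(d)-\chi^0_{ij}(d)\big)$ and $\widehat\beta_1=\log\big(\sum_{ij}\Delta_{ij}(1)/\sum_{ij}\Delta_{ij}(2)\big)$.
5. Return $\widehat B^1_{ij}=\widehat\beta_1(1-e^{-\widehat\beta_1})^{-2}\Delta_{ij}(1)$ if $\Delta_{ij}(1)>1/\log\log T$, and zero otherwise.

Undefined quantities are set to zero.

## 6 Worked Examples

**One stream.** For $\alpha_0=0.2$ and brief episodes, formula (1) gives:

| Active branching ratio $\alpha$ | 0.3 | 0.4 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Exponent $\gamma$ | 2 | 1.641 | 1.313 | 1.075 | 1.007 |

**Diverging exposure without recovery.** Take two independent copies of the routine stream above. Episodes raise the branching ratio of one of them to $0.4$, and we must decide which. The unaffected stream carries no information, so $\gamma$ is unchanged. At $T=\varepsilon^{-1.6}$ the record contains order $\varepsilon^{-0.6}$ active-born events. Yet both alternatives are within $o(1)$ of $P_0$ in total variation, so the participant cannot be identified better than by a coin flip. The hypotheses of the conditional theorem of Anonymous (n.d.) therefore cannot hold here with constants uniform in $\pi_1$.

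**A star.** Let a hub excite several receivers during episodes, with $B^0=0$. Then $\gamma=1$. Giving every receiver any positive routine self-excitation makes $\gamma>1$. If one receiver is left without it, the whole active network remains recoverable at every $\kappa>1$.

## 7 Conclusion

For rare hidden episodes, the relevant exposure is $\pi_1^\gamma T$. The exponent is one exactly when routine excitation cannot imitate some active link. In the sharp subquadratic cases, the information needed for recovery is carried by a few exceptional episodes, which can be located without fitting the switching model.

## 8 Limitations

We prove $p_*=p_R$ when $p_R\le p_F$, which covers Table 1, but not for every network. If $p_*<\min(2,p_R)$, then between these two exponents we establish only detection along a subsequence, and recovery remains open. Recovery at the quadratic exponent assumes known routine parameters. All results concern exponents in fixed dimension. The subpolynomial factors may be very large, and Algorithm 1 is an attainability result that we have not evaluated empirically.

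## References

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

Anonymous. Identifiability and recovery of episodic coordination in switching marked point processes. Manuscript under review, n.d.

D. Bajović, K. He, L. Stanković, D. Vukobratović, and V. Stanković. Optimal detection and error exponents for hidden multi-state processes via random duration model approach. arXiv:1712.09061, 2017.

C. Bordenave and G. L. Torrisi. Large deviations of Poisson cluster processes. *Stochastic Models*, 23, 2007.

P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

T. T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory*, 60, 2014.

M. Costa, C. Graham, L. Marsalle, and V. C. Tran. Renewal in Hawkes processes with self-excitation and inhibition. *Advances in Applied Probability*, 52, 2020.

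B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. *Journal of Physics A*, 16, 1983.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32, 2004.

G. Genovese, G. Giacomin, and R. L. Greenblatt. Singular behavior of the leading Lyapunov exponent of a product of random $2\times2$ matrices. *Communications in Mathematical Physics*, 351, 2017.

A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11, 1974.

J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop, and I. Dokmanić. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.

E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.

D. Sornette. Transient supercriticality in Hawkes processes: Detection, identifiability, and apparent criticality. arXiv:2610.35159, 2026.

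T. Wang, M. Bebbington, and D. Harte. Markov-modulated Hawkes process with stepwise decay. *Annals of the Institute of Statistical Mathematics*, 64, 2012.

J. Wu, O. G. Ward, J. Curley, and T. Zheng. Markov-modulated Hawkes processes for modeling sporadic and bursty event occurrences in social interactions. *Annals of Applied Statistics*, 16, 2022.

## A Proofs

### A.1 Preliminaries

Constants $c,C>0$ depend on the fixed parameters and exponents, but not on $\varepsilon$, $z$ or time. Without a subscript, $N$ counts all types. Put $|\nu|=\sum_i\nu_i$, $\beta=\min(\beta_0,\beta_1)$, $U=\lambda^z-\lambda^0\ge0$, and
$$S(t)=\int_{[0,t]}e^{-\beta(t-s)}\,dN(s).$$
Let $P^s_z$ be the law of the process started empty at time $s$. We use the standard likelihood formula (Brémaud, 1981)
$$\log L_t^z=\sum_i\int_0^t\log(1+U_i/\lambda^0_i)\,dN_i-\sum_i\int_0^tU_i\,ds .$$
Since $L^z$ is a $P_0$-martingale, $M^z_p(t)$ is nondecreasing in $t$.

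Under $P_1$, immigrants arrive at rates $\nu_j$ and start independent subcritical clusters, whose sizes and durations have exponential tails. We realize every $P_z$ inside this forest by deleting each child produced through $\phi^1$ by a dormant-born parent, together with its descendants. The full forest is independent of $Z$.

**(F1) Counts.** *For deterministic $0\le f\le c$, we have $E_z\exp\int f\,dN\le\exp(C\int f\,dt)$.*

Let $\mathcal C_j$ be a cluster with a type-$j$ root. The Poisson exponential formula and $e^x-1\le xe^x$ bound the logarithm of the left side by $\sum_j\nu_jE[|\mathcal C_j|e^{c|\mathcal C_j|}]\int f$. In particular, $S(t)$ has a uniformly bounded exponential moment. Also, $S$ exceeds $R$ at all of $k$ given unit-spaced times with probability at most $e^{-(cR-C)k}$.

**(F2) Restart.** *Given $\mathcal F_s$, the law on $(s,t]$ has a density $G_z$ with respect to $P_z^s$ that satisfies*
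$$e^{-CS(s)}\le G_z\le e^{CS(s)N(s,t]}.$$
*If $S(s)\le R$, then $E^s_zG_z^k\le C_{k,R}$ for every $k\ge1$.*

The past adds a known input $0\le f_i(u)\le CS(s)e^{-\beta(u-s)}$ to the restarted intensity $\lambda_i\ge\nu_i$. The likelihood formula gives the displayed bounds. Moreover, $G_z^k$ is at most an exponential supermartingale times $\exp\sum_i\int((1+f_i/\lambda_i)^k-1)\lambda_i$. The last integrand is at most $C_{k,R}f_i$, which gives the moment bound.

**(F3) Cuts.** *Call a time a cut if no cluster of the full forest straddles it. For any $s$, the first cut $\sigma\in\{s,s+1,\dots\}$ satisfies $\Pr(\sigma>s+w)\le Ce^{-cw}$. The clusters rooted after $\sigma$ form an independent fresh forest.*

Let $X_k\ge0$ be the time by which clusters rooted before $s+k$ extend past $s+k$. Then $X_{k+1}=\max(X_k-1,Y_k)$, with $Y_k\ge0$ i.i.d. and $\Pr(Y_k=0)>0$. Both $X_0$ and $Y_k$ have exponential tails, uniformly in $s$. Thus $E[e^{cX_{k+1}}\mid X_k]\le e^{-c}e^{cX_k}+C$. From a bounded set, zero is reached in bounded time with probability bounded below. These two facts give the exponential tail. Freshness holds because $\sigma$ is a stopping time when whole clusters are revealed at their roots.

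**(F4) Blocks.** *Up to $o(1)$ in total variation, the middle halves of the $K$ blocks are independent copies of the process on $[H/4,3H/4]$.*

Drive $Z$ by Poisson on- and off-clocks. In each block, restart $Z$ at zero and keep only the clusters rooted in that block. The resulting copies are independent. A copy agrees with $N$ on the middle half if the off-clock rings in the block's first eighth and no cluster rooted before the end of that eighth reaches the middle half. The total failure probability is at most $CKe^{-cH}$.

We therefore treat blocks as independent. A quantity is *negligible* if it is smaller than every negative power of $T$.

**(F5) Silence.** *A silence on $(s,s+u]$ has conditional probability between $e^{-|\nu|u-CS(s)}$ and $e^{-|\nu|u}$, and hence unconditional probability of order $e^{-|\nu|u}$. If $A\in\mathcal F_s$ requires silence on $(s-q,s]$ and $A'$ depends only on $(s,H]$, then*
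$$P_z(A\cap A')=(1+O(\delta_T))P_z(A)P^s_z(A')+\text{negligible},\qquad\delta_T=H^4e^{-\beta q}.\tag{2}$$

The first claim follows by integrating the intensity and applying Jensen's inequality. For the second, (F1) shows that more than $H^2$ events occur with negligible probability. Otherwise $S(s)\le H^2e^{-\beta q}$, and (F2) applies. Note that $e^{Cq}=T^{o(1)}$ and that $\delta_T$ is smaller than every negative power of $\log T$.

### A.2 Theorem 1: Exposure exponent

*Proof.* Steps 1–3 prove (a), Step 4 proves (b), and Steps 5–6 prove (c).

**Step 1. The posterior in a short window.** Choose $p\in[1,2]$ with $p>\kappa$ and $\log E_0\bar L_w^p=o(w)$. Put $w=C_1\log(1/\varepsilon)$ with $C_1$ large, and let $v\le2w$. Let $f$ be the $P_0$-density on $\mathcal F_v$ of the part of $\mathbb P_\varepsilon$ with exactly one onset in $[0,v]$. Then
$$e^{-\varepsilon v}\varepsilon v\bar L_v\le f\le\varepsilon v\bar L_v.\tag{3}$$
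The part with no onset has density $e^{-\varepsilon v}\ge1/2$. The posterior probability of exactly one onset therefore has second moment at most
$$E_0\frac{f^2}{f+1/2}\le2E_0\min(f,f^2)\le2\varepsilon^pE_0(v\bar L_v)^p\le\varepsilon^{p-o(1)}.$$
The last bound is uniform in $v$ because $v\bar L_v\le E_0[2w\bar L_{2w}\mid\mathcal F_v]$. Two or more onsets have probability at most $(\varepsilon v)^2$. Hence
$$\mathbb E_\varepsilon\big[\mathbb P_\varepsilon(\text{an onset in }[0,v]\mid\mathcal F_v)^2\big]\le\varepsilon^{p-o(1)}.\tag{4}$$

**Step 2. Regeneration.** Let $O_t$ be the event that $Z=1$ somewhere in $[t-w/2,t]$. We claim that, uniformly in $t$,
$$\mathbb E_\varepsilon\big[\mathbb P_\varepsilon(O_t\mid\mathcal F_t)^2\big]\le\varepsilon^{p-o(1)}.\tag{5}$$
For $t\le2w$ this follows from (4). Otherwise take $\sigma$ from (F3) with $s=t-2w$, and put $\mathcal G=\{\sigma\le t-w,\ Z(\sigma)=0\}$.

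Since $\sigma$ is independent of $Z$, the event $Z(\sigma)=1$ has probability at most $\pi_1$. If it occurs and $\sigma\le t-w$, then $O_t$ requires that episode to last a further $w/2$, or a new onset. Thus
$$\mathbb P_\varepsilon(O_t\setminus\mathcal G)\le Ce^{-cw}+\pi_1(e^{-\eta w/2}+2\varepsilon w)\le\varepsilon^{2-o(1)}.$$
Revealing $\sigma$ and $\mathbf 1_{\mathcal G}$ can only increase the second moment of the posterior of $O_t\cap\mathcal G$. On $\mathcal G$, the process after $\sigma$ is a fresh copy of the model, independent of the earlier stream. In that copy $O_t$ requires an onset within time $2w$. So (4) gives (5).

**Step 3. Relative entropy.** Under $\mathbb P_\varepsilon$ the observable intensity is $\lambda^0+\widehat U$, where $\widehat U(t)=\mathbb E_\varepsilon[U(t)\mid\mathcal F_{t-}]$. We have
$$U_i(t)\le CS(t)\mathbf 1_{O_t}+Ce^{-\beta w/2}S(t-w/2),$$
with $S=0$ at negative times. Since $S$ is observable, splitting on $\{S(t)\le w\}$ and using (5) gives
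$$\mathbb E_\varepsilon\widehat U_i(t)^2\le Cw^2\varepsilon^{p-o(1)}+Ce^{-cw}\le\varepsilon^{p-o(1)}.$$
By the likelihood formula and $x\log(x/y)-x+y\le(x-y)^2/y$, the divergence is at most
$$\sum_i\nu_i^{-1}\int_0^T\mathbb E_\varepsilon\widehat U_i(t)^2\,dt\le\varepsilon^{p-\kappa-o(1)}\to0 .$$

**Step 4. Converse.** The case $\kappa>2$ is Theorem 4(c). Otherwise choose $p_*<p<p'<\kappa$. For some $c_0>0$ there are arbitrarily large $w$ with $E_0\bar L_w^p\ge e^{c_0w}$. Put $Q=\bar L_wP_0$ and $x_0=e^{c_0w/(2p)}$.

If $Q(\bar L_w>x)\le x^{1-p'}$ for all $x\ge x_0$, then $E_0\bar L_w^p=E_Q\bar L_w^{p-1}\le x_0^{p-1}+C$, which is false for large $w$. So for some $x\ge x_0$ the event $A=\{\bar L_w>x\}$ satisfies
$$Q(A)\ge x^{1-p'},\qquad P_0(A)\le Q(A)/x.$$
Set $\varepsilon=x^{-\theta}$, where $\theta\in(0,1)$ satisfies $1+(p'-1)/\theta<\kappa$. Then $w=O(\log T)$. Let $A'$ require silence on $(\tau-q,\tau]$ followed by the pattern $A$. By (2) and (3),
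$$\mathbb P_\varepsilon(A')\ge ce^{-|\nu|q}\varepsilon Q(A),\qquad P_0(A')\le CQ(A)/x.$$
Both $\mathbb P_\varepsilon(A')/P_0(A')$ and $K\mathbb P_\varepsilon(A')$ diverge. Counting the blocks in which $A'$ occurs therefore gives detection along this sequence.

**Step 5. Upper bound on $p_*$.** Keep only $a\le1$ and $\ell\ge w$ in $\bar L_w$, and require silence on $[0,1]$. This gives
$$E_0\bar L_w^p\ge e^{-|\nu|}w^{-p}e^{-p\eta w}M_p^1(w-1).$$
So subexponential growth of the left side implies $\Lambda(p)\le p\eta$, and $p_*\le p_R$.

**Step 6. Lower bound on $p_*$.** Let $1<p<p'<\min(p_R,p_F)$ and $\theta=(p-1)/(p'-1)$. Write $L$ for the likelihood ratio of the processes restarted at $s$. On $\{S(s)\le R\}$, Hölder's inequality and (F2) give
$$E_0\big[(L^z_{s+u}/L_s^z)^p\mid\mathcal F_s\big]=E^s_z\big[L^{p-1}G_z^pG_0^{1-p}\big]\le C_R\,M_{p'}^{z(s+\cdot)}(u)^\theta.\tag{6}$$

Take $z=\mathbf 1_{[a,b]}$ with $\ell=b-a$. By monotonicity we may assume $w\ge b$. Fix $\delta\in(0,1/2)$ and put $k=\lfloor\delta\ell\rfloor$. Let $\mathcal G$ be the event that $S(s)\le R$ and $S(t)\le R$ for some $s\in\{a,\dots,a+k\}$ and $t\in\{b-k,\dots,b\}$. By Hölder's inequality, $p'<p_F$ and (F1),
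$$E_0[(L_w^z)^p;\mathcal G^c]\le e^{C(1+\ell)}\big(2e^{-(cR-C)\delta\ell}\big)^{1-p/p'}.$$
This is bounded in $\ell$ once $R=R(\delta)$ is large.

For each pair $(s,t)$, split $L^z_w$ at $s$ and $t$ and apply (6) twice. The first and last pieces contain at most $\delta\ell$ active time, so each contributes at most $C_\delta e^{C\delta\ell}$. The middle piece contributes at most $C_RM^1_{p'}(\ell)^\theta\le C_\delta e^{\theta(p'\eta+\delta)\ell}$. Summing over pairs,
$$M_p^z(w)\le C_\delta(1+\ell)^2e^{(\theta p'\eta+C\delta)\ell},$$
with $C$ independent of $\delta$. Since $\theta p'<p$, a small $\delta$ gives $\|L^z_w\|_p\le Ce^{\eta'\ell}$ for some $\eta'<\eta$. Minkowski's inequality yields $\sup_w\|\bar L_w\|_p<\infty$, so $p\le p_*$. $\square$

### A.3 Theorem 2: Masked and unmasked links

*Proof.* **Step 1. An unmasked link.** Suppose $B^1_{ij}>0$ and $B^0_{ij}=B^0_{ii}=0$. Fix $p>1$ and an integer $m>1/(p-1)$. Let $A_n$ be the event that $[0,1]$ contains $n$ events, all of type $j$, and $(1,2]$ contains $mn$ events, all of type $i$.

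On $A_n$ the intensities are bounded below and their integrals are $O(n)$. Hence $P_0(A_n)\ge e^{-Cn}/(n!\,(mn)!)$. On $(1,2]$ we have $\lambda^0_i=\nu_i$ and $\lambda_i^1\ge cn$, so $L_2^1\ge e^{-Cn}n^{mn}$. Therefore
$$M_p^1(2)\ge e^{-Cn}n^{(pm-m-1)n}\to\infty\qquad(n\to\infty).$$
Thus $\Lambda(p)=\infty$ for all $p>1$, and $p_*=p_R=1$.

**Step 2. Reduction to one receiver.** Now suppose all active links are masked. We show that $p_F>1$. Let $z=\mathbf 1_{[a,a+\ell]}$ and $\Gamma_i=\int_0^t\log(1+U_i/\lambda_i^0)\,dN_i$. Then
$$M^z_{1+\delta}(t)=E_z(L^z_t)^\delta\le E_z\exp\Big(\delta\sum_i\Gamma_i\Big).$$
By Hölder's inequality it suffices to prove $E_ze^{\delta\Gamma_i}\le e^{C(1+\ell)}$ for each $i$ and small $\delta$.

**Step 3. Masking by routine links.** Suppose $B^0_{ii}=0$, so every active link into $i$ is also routine. Put $g(x)=(1+x)^{1+2\delta}-(1+x)$ and $V=\int_0^t\lambda^0_i\,g(U_i/\lambda_i^0)\,ds$. The process $e^{2\delta\Gamma_i-V}$ is a $P_z$-supermartingale, so Cauchy–Schwarz gives $E_ze^{\delta\Gamma_i}\le(E_ze^V)^{1/2}$.

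The map $(x,y)\mapsto xg(y/x)$ is convex and homogeneous, hence subadditive, and it vanishes at $y=0$. Splitting $(\lambda_i^0,U_i)$ into the contributions of the baseline and of individual parents gives
$$V\le N[a,a+\ell]\ \max_{j:B^0_{ij}>0}\int_0^\infty\phi^0_{ij}\,g(\phi^1_{ij}/\phi^0_{ij})\,du .$$
For exponential kernels these integrals are finite for small $\delta$, and they tend to zero with $\delta$ by dominated convergence. Now apply (F1).

**Step 4. Masking by self-excitation.** Suppose $B^0_{ii}>0$. Let $n_k=N(a+k,a+k+1]$ for $k\ge0$. At the $m$-th type-$i$ event of that interval, $\lambda_i^0\ge cm$. Hence $U_i/\lambda^0_i\le y_k/m$ there, where
$$y_k=C\sum_{l\le\min(k,\ell)}e^{-\beta_1(k-l)}n_l .$$
The product $\prod_{m\le n}(1+y/m)$ is the sum of the coefficients of $x^0,\dots,x^n$ in $(1-x)^{-y}$. It is therefore at most $x^{-n}(1-x)^{-y}$ for $0<x<1$. In interval $k$ take $x=e^{-\zeta_k}$ with $\zeta_k=e^{-(k-\ell)_+}$. Using $1-e^{-\zeta_k}\ge\zeta_k/e$, we obtain
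$$\Gamma_i\le\sum_k\zeta_kn_k+\sum_ky_k\big(1+(k-\ell)_+\big)\le C\sum_k\zeta_kn_k .$$
The last inequality uses $(k-\ell)_+\le k-l$ for $l\le\min(k,\ell)$. Since $\sum_k\zeta_k\le\ell+C$, (F1) applies.

**Step 5. Conclusion.** We have shown $p_F>1$, so $\Lambda$ is finite at some $p>1$. By convexity and $\Lambda(1)=0$, it tends to zero as $p\downarrow1$. Hence $p_R>1$, and Theorem 1(c) gives $\gamma>1$.

The long-run event rate is strictly larger under $P_1$ than under $P_0$. For $\mu$ between the two rates, the event $A=\{N[0,t]>\mu t\}$ has $P_1(A)\to1$. It has $P_0(A)\le e^{-ct}$ by the argument of (F1) applied to routine clusters with a small constant $f$. Since $M^1_p(t)\ge P_1(A)^pP_0(A)^{1-p}$, we get $\Lambda(p)>0$ for all $p>1$.

Neither $\Lambda$ nor $p_F$ depends on $\eta$. Thus $p_R\to1$ as $\eta\to0$, and eventually $p_R<\min(2,p_F)$. Theorem 1(c) then gives $\gamma=p_R$. $\square$

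### A.4 Theorem 3: Amplifying episodes

*Proof.* **Step 1. Revealing parents.** Let $\widetilde L^z_t$ be the likelihood ratio when each event's parent is also observed. Then $L^z_t=E_0[\widetilde L^z_t\mid\mathcal F_t]$, so $M_p^z(t)\le E_0(\widetilde L^z_t)^p$.

A type-$j$ parent born at $s$ has type-$i$ children at intensity $r_i^{z(s)}\phi^0_{ij}$. Let $e^{v_j(s)}$ be the $p$-th moment of the labeled likelihood ratio of one cluster with root $(s,j)$, observed until $t$. The Poisson exponential formula gives
$$\log E_0(\widetilde L_t^z)^p=\sum_j\nu_j\int_0^t(e^{v_j(s)}-1)\,ds,\qquad v(s)=\int_s^t\beta e^{-\beta(u-s)}F^{z(s)}(v(u))\,du.\tag{7}$$
Here $F^1=F(p,\cdot)$ and $F^0_j(v)=\sum_iB^0_{ij}(e^{v_i}-1)$. Both maps are increasing, and $0\le F^0\le F^1$ on $v\ge0$.

Revealing one generation at a time shows that $v$ is the increasing limit of the iterates of (7) started from zero. Hence $v(s)\le\bar v$ whenever $(p,\bar v)$ is feasible. Taking $z\equiv1$ gives $\Lambda(p)\le\sum_j\nu_j(e^{\bar v_j}-1)$, which proves the first claim of (b).

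**Step 2. The inequality $p_\infty\le p_F$.** The map $(p,v)\mapsto F(p,v)-v$ is convex in each output coordinate. It is strictly negative at $p=1$ when $v$ is a small positive multiple of $(\mathrm{Id}-B^\top)^{-1}\mathbf 1$. For $p<p_\infty$, a convex combination therefore gives $\bar v>0$ and $\xi<1$ with $F(p,\bar v)\le\xi\bar v$.

Take $z=\mathbf 1_{[a,a+\ell]}$ and put $h(s)=\max_jv_j(s)/\bar v_j\le1$. Then $h=0$ after $a+\ell$. For $s<a$, convexity of $F^0$ and $F^0(0)=0$ give
$$h(s)\le\xi\int_s^t\beta e^{-\beta(u-s)}h(u)\,du .$$
Integrating, $\int h\le\ell+\xi\int h$, so $\int h\le\ell/(1-\xi)$. By (7), $M^z_p(t)\le e^{C\ell}$.

**Step 3. The inequality $p_R\le p_\infty$.** Take $z\equiv1$ and $1<p<p'<p_R$. Let $J$ be the number of immigrants by time $t$, and let $\bar r=\max_ir_i$. The observable quantity
$$V=\prod_ir_i^{N_i[0,t]}\exp\Big(-\sum_i\int_0^tU_i\,ds\Big)$$
satisfies $V\bar r^{-J}\le\widetilde L^1_t\le V$. Conditional Jensen gives $L^1_t\ge V/E_0[\bar r^J\mid\mathcal F_t]$, and hence
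$$\widetilde L^1_t\le L_t^1\,E_0[\bar r^J\mid\mathcal F_t].$$
The variable $J$ is Poisson with mean $|\nu|t$, and $\Lambda(p')<\infty$. Hölder's inequality yields $E_0(\widetilde L^1_t)^p\le e^{C(1+t)}$.

In (7) we now have $v(s)=\psi(t-s)$, where $\psi$ is nondecreasing because the labeled likelihood ratio is a martingale. The bound just proved forces $\psi$ to be bounded. Its limit solves $v=F(p,v)$, so $p\le p_\infty$. Thus $p_R\le p_\infty\le p_F$, and Theorem 1(c) proves (a).

**Step 4. Brief episodes.** Suppose $B^0$ has no zero row. For a feasible pair, choose $i$ maximizing $v_i$ and $j$ with $B^0_{ij}>0$. Then $v_i\ge v_j\ge B^0_{ij}(e^{v_i}-1)$, so $v$ is bounded. By compactness and convexity, $p=\min(2,p_\infty)$ is attained by a feasible pair. Step 1 now gives the second claim of (b).

For $D=1$, put $x_p=\alpha_0+p(\alpha-\alpha_0)$. Then $F(p,v)=\alpha^p\alpha_0^{1-p}e^v-x_p$, and
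$$\min_{v\in\mathbb R}\,[F(p,v)-v]=(p-1)I(\alpha_0)-pI(\alpha).$$
This is nonpositive exactly when $p\le\hat p:=I(\alpha_0)/(I(\alpha_0)-I(\alpha))$. At $\hat p$ the minimizer is $v=1-x_{\hat p}$.

The number $x_{\hat p}$ is the zero of the line through $(\alpha_0,I(\alpha_0))$ and $(\alpha,I(\alpha))$. Since $I$ is convex and $I(1)=0$, it lies in $(\alpha,1]$. Hence $0\le v<1$ and $p_\infty=\hat p$. The condition in (b) holds when $\eta\ge(e-1)\nu$, which proves (c). $\square$

### A.5 Theorem 4: Detection and recovery

*Proof.* Steps 1–2 construct a motif, Steps 3–5 analyze Algorithm 1, and Steps 6–7 prove (b) and (c). We abbreviate $\mathbb P_\varepsilon$ to $\mathbb P$.

**Step 1. A conspicuous event.** Fix $p>p_R$. We claim that for every $C_1>0$ there are integers $t,n$ and an event $A\subset\{N[0,t]=n\}$ in $\mathcal F_t$ with
$$e^{-\eta t}P_1(A)>(n+2)^{C_1}P_0(A)^{1-1/p}.\tag{8}$$
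Suppose not, and take $p_R<p_1<p$. For integers $l\ge0$, let $A_{l,n}=\{e^l\le L^1_t<e^{l+1},\ N[0,t]=n\}$. Then
$$E_0[(L_t^1)^{p_1};A_{l,n}]\le e^{p_1}P_1(A_{l,n})^{p_1}P_0(A_{l,n})^{1-p_1}\le Ce^{p_1\eta t}(n+2)^{C_1p_1}P_0(A_{l,n})^{1-p_1/p}.$$
Markov's inequality and (F1) give $P_0(A_{l,n})\le\min(e^{-l},e^{Ct-cn})$. Summing over $l$ and $n$ bounds $M^1_{p_1}(t)$ by $e^{p_1\eta t}$ times a polynomial in $t$. This contradicts $p_1>p_R$.

**Step 2. A repeatable motif.** We find a motif $W$ of length $m$, and $\rho_0,\rho_1\in(0,1)$, such that for all $k$
$$P_0(W^k)\le\rho_0^k,\qquad e^{-\eta mk}P_1(W^k)\ge\rho_1^k,\qquad\rho_0\le\rho_1^{p/(p-1)}.\tag{9}$$
Take $A$ from (8), and put $u=\lceil C_2\log(n+2)\rceil$ and $m=t+2u$. Let $A'$ be the part of $A$ with at most $C_2n$ events in $(t,t+u]$ and none in $(t+u,m]$.

For large $C_2$, the future descendants of the first $n$ events meet these requirements with conditional $P_1$-probability at least $1/2$. Independently, no immigrant arrives in $(t,m]$ with probability $e^{-2|\nu|u}$. Hence
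$$P_1(A')\ge\tfrac12e^{-2|\nu|u}P_1(A),\qquad P_0(A')\le P_0(A).$$

The event $A'$ has at most $n'=(1+C_2)n$ points, and we may choose $C_2$ so that $n'^2e^{-\beta u}\le1$ for all $n$. In a run of $A'$, each interval then starts with $S\le Cn'e^{-\beta u}$. By (F2), the conditional probability of each repetition is within a factor $e^{\pm C_3}$ of its probability from an empty start. Put
$$\rho_0=e^{C_3}P_0(A'),\qquad\rho_1=e^{-C_3-\eta m}P_1(A').$$
Neither $C_2$ nor $C_3$ depends on $C_1$, and all losses are bounded by a fixed power of $n+2$. A large $C_1$ in (8) therefore gives $\rho_1>\rho_0^{1-1/p}$.

Dyadic counts generate $\mathcal F_m$. So $A'$ can be approximated in $(P_0+P_1)$-measure by a motif with the same bound on the count and the same final silence. The strict inequality survives a close approximation, which proves (9).

**Step 3. Some candidate is certified.** There are at most $\log^3T$ candidates. By Chernoff's bound, the following holds for all of them with probability tending to one: for each of $\mathsf A,\mathsf A^-,\mathsf A^+$, the count and its mean are within a factor of two whenever either is at least $\log T$. We work on this event.

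Choose $p_R<p<\kappa'<\min(\kappa,2)$, take $W$ from (9), and let $k$ be the largest integer with $\rho_1^{2k}\ge\varepsilon^{\kappa'-1}$. Then $k=O(\log T)$, so $(W,k)$ is eventually a candidate. Require one episode to cover the whole pattern, and require the probe to be empty. By (F5) and (9),
$$\mathbb P(\mathsf A)\ge c\varepsilon e^{-Cq}\rho_1^{2k}\ge\varepsilon^{\kappa'+o(1)}.$$
A block contains an episode with probability at most $\varepsilon H$. Hence $\mathbb P(\mathsf A^\pm)\le2\rho_0^k+2\varepsilon H$, and
$$\mathbb P(\mathsf A^-)\mathbb P(\mathsf A^+)\le C\varepsilon^{(\kappa'-1)p/(p-1)}+C\varepsilon^2H^2.$$
Both exponents exceed $\kappa'$, and $K\mathbb P(\mathsf A)$ is at least a positive power of $T$. Since $e^{q^{3/2}}=T^{o(1)}$, this candidate is certified.

**Step 4. Every certificate is valid.** Any certified candidate satisfies
$$\mathbb P(\mathsf A)\ge1/T,\qquad\mathbb P(\mathsf A)\ge\tfrac18e^{q^{3/2}}\mathbb P(\mathsf A^-)\mathbb P(\mathsf A^+).\tag{10}$$
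Fix a candidate satisfying (10). Let $\mathcal D$ be the event that $Z=0$ somewhere in the probe. Let $s=\tau+3+q$ be the start of the second run, and put $g(y)=\mathbb E[P_Z^s(W^k)\mid Z(s)=y]$.

By (2), $P_z(\mathsf A)\le2P_z(\mathsf A^-)P^s_z(W^k)$ up to a negligible term. The first factor depends only on $z$ up to time $\tau$. Starting from zero, the chain is active at any later time with probability at most $\pi_1$. The strong Markov property at the first dormant time in the probe therefore gives
$$\mathbb P(\mathsf A\cap\mathcal D)\le2\mathbb P(\mathsf A^-)\big(g(0)+\pi_1g(1)\big)+\text{negligible}.$$
On the other hand, $\mathbb P(Z(s)=1)\ge\pi_1/2$, so (F5) gives
$$\mathbb P(\mathsf A^+)\ge ce^{-|\nu|q}\big(g(0)+\pi_1g(1)\big)-\text{negligible}.$$
Combining these with (10),
$$\mathbb P(\mathcal D\mid\mathsf A)\le Ce^{|\nu|q-q^{3/2}}=O(\delta_T).\tag{11}$$
The same argument applies under $P_0$ with $\pi_1=0$. There $\mathcal D$ is certain, so for large $T$ no candidate satisfies (10), and the algorithm returns zero with probability tending to one.

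**Step 5. Reading the probe.** Let $E$ be an event about the contents of the probe. If $z=1$ throughout the probe, two applications of (2) give
$$P_z(\mathsf A\cap E)=(1+O(\delta_T))\,P_z(\mathsf A^-)\,P^\tau_1\big(E,\ N(\tau+3,s]=0\big)\,P_z^s(W^k)+\text{negligible}.$$
The middle probability does not depend on $z$, because all of its events are born in the probe. Average over such $z$ and use (10) and (11). Given $\mathsf A$, the probe then has law $P_1^\tau(\cdot\mid N(\tau+3,s]=0)$, up to $O(\delta_T)$ in total variation.

Write $B_{\cdot j}=\sum_iB_{ij}$ and $\Phi^r_{ij}(d)=\int_0^1\!\int_d^{d+1}\phi_{ij}^r(y-x)\,dy\,dx$. Under this law, the likelihood formula gives the population frequencies up to $O(e^{-\beta q})$:
$$\frac{f_j}{f_\varnothing}=\nu_je^{-B_{\cdot j}},\qquad\frac{f_{ij}(d)}{f_\varnothing}=\nu_j\big(\nu_i+\Phi^0_{ij}(d)+\Phi^1_{ij}(d)\big)e^{-B_{\cdot i}-B_{\cdot j}}.$$
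Also $f_\varnothing\ge e^{-3|\nu|}$. The population value of $\chi^1_{ij}(d)$ is therefore $1+(\Phi^0_{ij}(d)+\Phi_{ij}^1(d))/\nu_i+O(\delta_T)$.

The event used for $\chi^0$ has probability at least $e^{-Cq}$. Given that event, the block contains an episode with probability at most $\varepsilon He^{Cq}$. The same computation with $z\equiv0$ gives the population value $1+\Phi^0_{ij}(d)/\nu_i+O(\delta_T)$. By (2), the equations defining $\widehat\nu$ also hold in the population up to $O(\delta_T)$.

Each empirical frequency uses at least $\log T$ probes, which are i.i.d. given the blocks selected by a fixed candidate. By Hoeffding's inequality and a union bound over candidates, all sampling errors are at most $(\log T)^{-1/4}$ with probability tending to one. Hence
$$\Delta_{ij}(d)=\Phi^1_{ij}(d)+O\big((\log T)^{-1/4}\big),\qquad\Phi^1_{ij}(d)=B^1_{ij}\,e^{-\beta_1(d-1)}\frac{(1-e^{-\beta_1})^2}{\beta_1}.$$
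The threshold $1/\log\log T$ tends to zero more slowly than this error. This proves (a).

**Step 6. One window.** Choose $p$ and $\kappa'$ with $p_R<p<\kappa'<\kappa<(\kappa'-1)p/(p-1)$, which is possible for $\kappa'$ close to $\kappa$. Take $W$ from (9), and let $k$ be the largest integer with $\rho_1^k\ge\varepsilon^{\kappa'-1}$. As in Step 3,
$$K\mathbb P(\mathsf A^+)\ge K\varepsilon^{\kappa'+o(1)}\to\infty,\qquad KP_0(\mathsf A^+)\le CT\varepsilon^{(\kappa'-1)p/(p-1)}\to0 .$$
Rejecting when any block shows $\mathsf A^+$ proves (b).

**Step 7. Averaging.** Let $\kappa>2$. In the forest coupling, episodes only add events. They raise the mean count in the middle half of a block by at least $c\varepsilon$, and the variance of that count is $O(H^2)$. Since $K\varepsilon^2/H^2\to\infty$, Chebyshev's inequality gives detection.

For the support, let $A_j$ require silence on $(\tau-q,\tau]$ and exactly one event, of type $j$, in $(\tau,\tau+1]$. Let $\sigma$ be the first event time after $\tau+1$, capped at $\tau+2$. Put
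$$V_{ij}=\mathbf 1_{A_j}\int_{(\tau+1,\sigma]}(dN_i-\lambda_i^0\,dt).$$
Computing $\lambda^0$ from the middle half of the block introduces a negligible error. The variance of $V_{ij}$ is $O(1)$, and its mean is $\mathbb E[\mathbf 1_{A_j}\int_{\tau+1}^\sigma U_i\,dt]$.

By (F5), the isolated event contributes order $B^1_{ij}\varepsilon e^{-|\nu|q}$ to this mean. Earlier events contribute $O(He^{-\beta q}\varepsilon e^{-|\nu|q})$. The sampling error $O(K^{-1/2})$ is smaller than $\varepsilon e^{-|\nu|q}$ by a power of $T$. With probability tending to one, the active links are therefore exactly the pairs whose block average of $V_{ij}$ exceeds $1/\log T$ times the largest such average. This proves (c). $\square$
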